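\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}[1]{\underline{#1}}
\newcommand{\kh}{k_{\mathrm{hierarchical}}}
\newcommand{\Kh}{K_{\mathrm{hierarchical}}}

\theoremstyle{plain} \newtheorem{theorem}{Theorem}

\begin{document}

\title{\textsf{A Short Proof of Strict Positive-Definiteness for Hierarchically Compositional Kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen, Avron, and Sindhwani that the hierarchically compositional kernel inherits (strict) positive-definiteness from its base kernel. On each edge of the partitioning tree, a fair coin decides whether the feature vectors are reflected or left alone. The hierarchical kernel is the average of the resulting inner-product kernels, one of which is the base kernel itself. Both assertions of the theorem follow at once. Whereas the original proof telescopes Schur complements over the tree and then runs a separate induction for strictness, the present one needs neither. It holds in the full generality of the theorem and additionally bounds the hierarchical kernel matrix from below by a positive multiple of the base kernel matrix.
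\end{abstract}

\section{Introduction}
Kernel methods and Gaussian processes require linear algebra with a dense $n\times n$ matrix, where $n$ is the number of data points. For large $n$, a common remedy is to replace the kernel by one whose matrices are structured. The hierarchically compositional kernel of \citet{Chen2017} is such a replacement. It agrees with a base kernel inside small sub-domains and connects different sub-domains through a chain of Nystr\"{o}m approximations~\citep{Williams2000} along a tree. With $r$ landmark points per tree node, training takes $O(nr)$ memory and $O(nr^2)$ operations.

The construction rests on one theorem: the new kernel is positive-definite if the base kernel is, and strictly so if the base kernel is strictly so. The first assertion makes it a legitimate covariance function, and the second makes its matrices invertible. Neither is apparent from the definition, because altering the off-diagonal blocks of a matrix generally destroys definiteness. The goal of this paper is a proof in which both assertions are read off from a single identity.

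\subsection{Preliminary}
Let $S$ be a set and let $k:S\times S\to\real$ be symmetric. For finite sets $X,Y\subset S$, the matrix $K(X,Y)$ has entries $k(\bm{x},\bm{y})$ with $\bm{x}\in X$ and $\bm{y}\in Y$, and its row for $\bm{x}$ is written $k(\bm{x},Y)$. We call $k$ \emph{positive-definite} if every matrix $K(X,X)$ is positive semi-definite, and \emph{strictly positive-definite} if every such matrix is positive-definite.

Three elementary facts are used. First, a positive semi-definite matrix can be written as $G^TG$. Second, if $P$ is an orthogonal projection, i.e., $P=P^T=P^2$, then the \emph{reflection} $2P-I$ is symmetric and its square is $4P-4P+I=I$. Third, the expectation of a product of independent random matrices is the product of the expectations, in the same order. All expectations in this paper are finite averages.

\subsection{Existing Arguments}
The first approach, and the only one we know to have been applied to the present kernel, is a splitting into Schur complements. \citet[Lemma~2 and Theorem~3]{Chen2017} begin with a tree of height one, which they treat through the law of inertia. For a general tree (their Theorem~6 and Appendix~A), they write the kernel as a telescoping sum with one positive-definite term per node, of three different forms for the leaves, the root, and the remaining nodes. The individual terms are degenerate. Hence, strictness takes a further induction over the tree, which confines the support of a null vector to smaller and smaller intersections of landmark sets and ends with a contradiction at the root. \citet[Theorem~2]{Chen2023} state the same theorem for Gaussian random fields and also base it on recursive Schur complements.

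The second approach comes from hierarchically semiseparable matrices. \citet{Xing2018} compress a given positive-definite matrix by scaling its off-diagonal blocks and projecting them; see also \citet[Section~3.2]{Xing2020}. They show that definiteness passes from one level to the next, by splitting the matrix into two semi-definite terms and excluding a common null vector. This argument concerns a different approximation, whose bases are computed from the matrix rather than from landmark points, and it too treats strictness in a separate step.

The third approach is gluing. \citet{Bozejko1989} shows that the Markov product of two positive-definite kernels is positive-definite, as are kernels on free groups formed by multiplying contractions along paths; see also \citet{Banks2004} and \citet{Qiu2019}. Formula~\eqref{eqn:path} below has this form. The conclusion of these results, however, is semi-definiteness, which is the easier half of the theorem.

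\subsection{Proposed Proof}
We write the hierarchical kernel as an average of positive-definite kernels, \emph{one of which is the base kernel}. Then no null vector has to be examined, because this one term is already strictly positive. The average comes from two properties of a random matrix that equals $I$ or $2P-I$ with equal probability: it cancels when multiplied by itself, and its mean is $P$.

The ingredients have well-known origins. That a Nystr\"{o}m approximation is an orthogonal projection of feature vectors is standard (see, e.g., \citet{Gittens2011}), and so is the representation of a kernel by random features~\citep{Rahimi2007}. The closest idea is pinching. The block-diagonal part of a matrix is an average of unitary conjugates of the matrix (see \citet{Bhatia2000}), and keeping only the identity term of the average is the usual proof of the pinching inequality of \citet{Hayashi2002}; see \citet[Section~2.6.3]{Tomamichel2016}. We borrow this last step. What we add, and have not seen elsewhere, is that independent reflections composed along the tree reproduce the hierarchical kernel exactly. The proof invokes none of the works cited above.

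\section{Hierarchically Compositional Kernel as an Average}\label{sec:average}
We first illustrate the idea on a partitioning with one level. The complete proof is in Section~\ref{sec:hierarchical} and does not depend on the illustration.

\subsection{One-Level Composition}
Suppose that $k(\bm{x},\bm{x}')=\phi(\bm{x})^T\phi(\bm{x}')$, that $P$ is the orthogonal projection onto the span of the landmark features, and that $S$ is partitioned into sub-domains $S_j$. The one-level kernel equals $\phi(\bm{x})^T\phi(\bm{x}')$ for two points of the same sub-domain and $\phi(\bm{x})^TP\phi(\bm{x}')$ for any other pair. Give each sub-domain an independent matrix $R_j$, equal to $I$ or $2P-I$ with equal probability. Then
\[
\E[R_j^TR_l]=
\begin{cases}
I, & j=l,\\
P^2=P, & j\ne l.
\end{cases}
\]
Therefore, the one-level kernel is the expected inner product of the features $R_j\phi(\bm{x})$, $\bm{x}\in S_j$. For a hierarchy, we simply apply one such matrix per level.

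\subsection{Hierarchical Composition}\label{sec:hierarchical}
We recall the definition from \citet{Chen2017}. Let $T$ be a finite rooted tree. Every node $i$ carries a domain $S_i$, such that the root carries $S$ and the domains of the children of a nonleaf node $i$ partition $S_i$. Every nonleaf node $i$ also carries a finite set $\ud{X}_i\subset S_i$ of landmark points. For a nonleaf node $i$ and a point $\bm{x}$ in the domain of its child $j$, set
\begin{equation}\label{eqn:psi}
\psi^{(i)}(\bm{x},\ud{X}_i):=
\begin{cases}
k(\bm{x},\ud{X}_i), & \text{if $j$ is a leaf},\\
\psi^{(j)}(\bm{x},\ud{X}_j)K(\ud{X}_j,\ud{X}_j)^{-1}K(\ud{X}_j,\ud{X}_i), & \text{otherwise}.
\end{cases}
\end{equation}
For any node $i$ and $\bm{x},\bm{x}'\in S_i$, set
\begin{equation}\label{eqn:ki}
k^{(i)}(\bm{x},\bm{x}'):=
\begin{cases}
k(\bm{x},\bm{x}'), & \text{if $i$ is a leaf},\\
k^{(j)}(\bm{x},\bm{x}'), & \text{if $\bm{x},\bm{x}'\in S_j$ for a child $j$ of $i$},\\
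\psi^{(i)}(\bm{x},\ud{X}_i)K(\ud{X}_i,\ud{X}_i)^{-1}\psi^{(i)}(\bm{x}',\ud{X}_i)^T, & \text{otherwise}.
\end{cases}
\end{equation}
The hierarchically compositional kernel is $\kh:=k^{(\mathrm{root})}$. The following is Theorem~6 of \citet{Chen2017}. Note that its invertibility hypothesis is automatic when $k$ is strictly positive-definite.

\begin{theorem}\label{thm:pd}
If $k$ is positive-definite and $K(\ud{X}_i,\ud{X}_i)$ is invertible for every nonleaf node $i$, then $\kh$ is positive-definite. If $k$ is strictly positive-definite, then so is $\kh$.
\end{theorem}

\begin{proof}
\emph{Projections.} Fix a finite set $X\subset S$. By factoring the kernel matrix of $Y=X\cup\bigcup_i\ud{X}_i$, write $k(\bm{x},\bm{x}')=\phi(\bm{x})^T\phi(\bm{x}')$ for $\bm{x},\bm{x}'\in Y$. Let $\Phi_i$ have the columns $\phi(\bm{y})$, $\bm{y}\in\ud{X}_i$, and let $P_i$ be the orthogonal projection $\Phi_i(\Phi_i^T\Phi_i)^{-1}\Phi_i^T$. Suppose that $\bm{x},\bm{x}'\in X$ lie in distinct leaves $j$ and $l$, whose paths to their least common ancestor $p$ are $(j,j_1,\ldots,j_s,p)$ and $(l,l_1,\ldots,l_t,p)$, with $s,t\ge0$. Because $k(\bm{x},\ud{X}_a)=\phi(\bm{x})^T\Phi_a$ and $K(\ud{X}_a,\ud{X}_b)=\Phi_a^T\Phi_b$, definition~\eqref{eqn:psi} reads $\psi^{(p)}(\bm{x},\ud{X}_p)=\phi(\bm{x})^TP_{j_1}\cdots P_{j_s}\Phi_p$, and thus~\eqref{eqn:ki} reads
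\begin{equation}\label{eqn:path}
\kh(\bm{x},\bm{x}')=\phi(\bm{x})^TP_{j_1}\cdots P_{j_s}\,P_p\,P_{l_t}\cdots P_{l_1}\phi(\bm{x}').
\end{equation}

\emph{Reflections.} Independently for each nonroot node $i$, with parent $q$, let $R_i$ be $I$ or $2P_q-I$ according to a fair coin. Then
\[
R_i^T=R_i,\qquad R_i^2=I,\qquad \E[R_i]=P_q.
\]
For $\bm{x}\in X$, let $z(\bm{x})=\cdots R_{j_2}R_{j_1}R_j\,\phi(\bm{x})$, where $j,j_1,j_2,\ldots$ are all the nonroot nodes whose domains contain $\bm{x}$, listed from the leaf upward. We claim that for all $\bm{x},\bm{x}'\in X$,
\begin{equation}\label{eqn:average}
\kh(\bm{x},\bm{x}')=\E\big[z(\bm{x})^Tz(\bm{x}')\big].
\end{equation}
Indeed, the factors shared by the two points meet in the middle of $z(\bm{x})^Tz(\bm{x}')$ and cancel. If the points lie in the same leaf, what remains is $\phi(\bm{x})^T\phi(\bm{x}')=k(\bm{x},\bm{x}')$, as required. Otherwise, what remains is
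\[
\phi(\bm{x})^T(R_jR_{j_1}\cdots R_{j_s})(R_{l_t}\cdots R_{l_1}R_l)\,\phi(\bm{x}').
\]
These factors belong to distinct nodes and are therefore independent. Their product has expectation $(P_{j_1}\cdots P_{j_s}P_p)(P_pP_{l_t}\cdots P_{l_1})$, which is the matrix in~\eqref{eqn:path} because $P_p^2=P_p$.

\emph{Conclusion.} Let $m$ be the number of nonroot nodes. With probability at least $2^{-m}$, every $R_i$ equals $I$, in which case $z=\phi$ on $X$. Hence, by~\eqref{eqn:average}, for any real coefficients $\alpha_{\bm{x}}$,
\begin{equation}\label{eqn:bound}
\begin{aligned}
\sum_{\bm{x},\bm{x}'\in X}\alpha_{\bm{x}}\alpha_{\bm{x}'}\kh(\bm{x},\bm{x}')
&=\E\,\Big\|\sum_{\bm{x}\in X}\alpha_{\bm{x}}z(\bm{x})\Big\|_2^2\\
&\ge2^{-m}\Big\|\sum_{\bm{x}\in X}\alpha_{\bm{x}}\phi(\bm{x})\Big\|_2^2
=2^{-m}\sum_{\bm{x},\bm{x}'\in X}\alpha_{\bm{x}}\alpha_{\bm{x}'}k(\bm{x},\bm{x}').
\end{aligned}
\end{equation}
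The right-hand side is nonnegative, and it is positive if $k$ is strictly positive-definite and some $\alpha_{\bm{x}}$ is nonzero.
\end{proof}

\section{Matrix View}
The proof yields somewhat more than Theorem~\ref{thm:pd}. In the positive semi-definite order, \eqref{eqn:bound} states that
\begin{equation}\label{eqn:loewner}
\Kh(X,X)\succeq2^{-m}K(X,X),
\end{equation}
with a constant that is independent of the base kernel, the landmark points, and the set $X$. In particular, every null vector of $\Kh(X,X)$ is a null vector of $K(X,X)$. Thus, even when $k$ is not strictly positive-definite, the hierarchical matrix is invertible on every data set on which the base matrix is.

The relation to pinching is seen by taking all landmark sets to be empty, so that $P_i=0$. Then each $R_i$ is $\pm I$, the matrix $\Kh(X,X)$ is the block-diagonal part of $K(X,X)$, and~\eqref{eqn:average} becomes the classical removal of off-diagonal blocks by random signs. In this special case, the pinching inequality gives~\eqref{eqn:loewner} with the reciprocal of the number of leaves in place of $2^{-m}$. We have not tried to optimize the constant, because the theorem needs only that it be positive.

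\section{Concluding Remarks}
The hierarchically compositional kernel is a finite mixture of inner-product kernels, among them the base kernel, and this single fact accounts for both its positive-definiteness and its strictness. The mixture also explains the nested form of~\eqref{eqn:psi}. Two points undergo the same reflections above their least common ancestor, and these leave the inner product unchanged. Below the ancestor they undergo independent reflections, each of which averages to one Nystr\"{o}m projection.

The argument uses no property of $P_i$ other than that it is an orthogonal projection. Hence, the landmark sets may overlap one another and the data in any manner, and they need not lie in their own domains, a freedom already noted by \citet{Chen2017}. The invertibility hypothesis can also be dropped if the inverses in~\eqref{eqn:psi} and~\eqref{eqn:ki} are read as Moore--Penrose pseudoinverses, because $\Phi_i(\Phi_i^T\Phi_i)^{+}\Phi_i^T$ is still the orthogonal projection onto the range of $\Phi_i$. In each case the proof is otherwise unchanged.

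\end{document}
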